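# An exact Bayesian 'sandwich' for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian robust variance of Li and Rice is a model-based variance multiplied by the posterior mean of a correction matrix. It comes from a data-dependent loss and is justified in large samples. We ask whether it, or any other sandwich, is *exactly* a posterior variance. For linear regression with random covariates the answer has two parts. First, its shape is forced. Under moment conditions, if least squares is the posterior mean at every sample size, then the posterior variance is exactly $(X^TX)^{-1}$ times the posterior mean of the population correction matrix. Nonparametric priors with this property exist. Second, the estimators in use do not qualify. For bounded data and priors of full support, we identify the only equivariant, moment-based small-sample correction that a posterior variance can have. It differs from those of HC0–HC3 and of Li and Rice.

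## 1. Introduction

In the Normal linear model with known variance, Bayesian and frequentist answers can agree exactly. With a flat prior, least squares and its model-based variance are the posterior mean and variance at every sample size. Without the model, frequentists keep least squares and report the sandwich variance (White, 1980), and the known agreement becomes approximate.

Li and Rice (2022) obtain a Bayesian sandwich by adding a lack-of-fit term to the inference loss $\log|\Sigma|+(\theta-d)^T\Sigma^{-1}(\theta-d)$. For a Normal linear working model with unit variance and a flat prior, their rule is least squares together with
$$\hat\Sigma=(X^TX)^{-1}\,E\{J_n(\vartheta)I_n^{-1}\mid\text{data}\}.\tag{1}$$
Here $J_n$ is the average outer product of the scores and $I_n$ is the average information. As they note, the loss depends on the data, so coherence is not guaranteed.

The lopsided product in (1) looks like an artifact of that loss. We therefore ask what variance a fully coherent Bayesian, using the plain inference loss, can report alongside least squares.

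### 1.1 Literature review: approximate and exact Bayesian least squares

One group of methods builds the sandwich into an artificial likelihood (Müller, 2013; Hoff and Wakefield, 2013). Another estimates it from posterior output (Giordano and Broderick, 2023). Jewson (2026) gives a recent review.

Closer to our question are nonparametric priors whose posterior variance approaches the sandwich. Szpiro, Rice and Lumley (2010) prove such a limit. Lancaster (2003), Poirier (2011), Karabatsos (2016) and Taddy et al. (2016) approximate posterior moments under the Dirichlet process (Ferguson, 1973) or the Bayesian bootstrap (Rubin, 1981). Under these last two, even the posterior mean generally differs from least squares.

Exact results are classical for a single mean. Diaconis and Ylvisaker (1979) study priors with linear posterior means, and the intercept-only case of our variance formula follows from Ericson (1969). In regression, Wu (1986) extended an identity of Jacobi to show that determinant-weighted averages of resampled fits equal least squares. The same identity underlies volume sampling (Dereziński and Warmuth, 2018). We borrow this weight and use it as a prior density. Our proofs also use integration by parts along exponential tilts, which is familiar for conjugate priors and for the Dirichlet process (Handa, 2002). To our knowledge, the regression variance identities and the uniqueness theorem below are new.

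### 1.2 Manuscript outline

Section 2 defines least-squares priors and constructs nonparametric examples. Section 3 gives the main results, Theorems 3.1 and 3.3. Section 4 treats examples and the standard estimators, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Least-squares priors

An observation is $z=(u,y)\in\mathcal Z\subset\mathbb R^p$, with outcome $y$ and regressors $x=(1,u^T)^T\in\mathbb R^p$. We write $Pg=\int g\,dP$. Let $\mathcal P$ be the set of distributions on $\mathcal Z$ with finite fourth moments and nonsingular $G=P(xx^T)$. For $P\in\mathcal P$, put
$$\beta=G^{-1}P(xy),\qquad e=y-x^T\beta,\qquad s=xe,\qquad J=P(ss^T),$$
$$\Omega=JG^{-1},\qquad V=G^{-1}JG^{-1},\qquad \Delta=\det G.$$
Thus $V$ is the population sandwich, and $\Omega$ is the population version of the matrix averaged in (1). We also write $h(x,x^*)=x^TG^{-1}x^*$ and $h=h(x,x)$, so that $Ph=p$. The regression function need not be linear, nor the variance constant.

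The analyst takes $P\sim\Pi$ and, given $P$, takes $Z_1,Z_2,\dots$ independently from $P$. Expectation under this joint law is $E$, and $E_n$ conditions on $Z_1,\dots,Z_n$. The posterior variance of $\beta$ is $\Sigma_n$.

Least squares needs some data to start from. We represent these by a finite measure $\alpha$ on $\mathcal Z$, with finite fourth moments and nonsingular $\alpha(xx^T)$. Set
$$A_n=\alpha+\sum_{i=1}^n\delta_{Z_i},\qquad a_n=A_n1,\qquad \mathbb P_n=A_n/a_n,$$
$$G_n=A_n(xx^T),\qquad \hat\beta_n=G_n^{-1}A_n(xy),\qquad M_n=A_n\{xx^T(y-x^T\hat\beta_n)^2\}.$$
We call a probability $\Pi$ on $\mathcal P$ a **least-squares prior** if $E|\beta|^2<\infty$ and
$$E_n\beta=\hat\beta_n\quad\text{almost surely, for every }n\ge0.$$

Improper priors are covered by letting $\alpha$ put unit mass on each point of an initial sample, and letting $\Pi$ be the posterior after that sample. Then $G_n=X^TX$, $\hat\beta_n$ is ordinary least squares, and $G_n^{-1}M_nG_n^{-1}$ is the usual sandwich, HC0. Other choices of $\alpha$ act as pseudo-data.

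To construct examples, let $\mathcal S$ be the span of the functions $x_jx_k$ and $x_jy$. Call a prior $\Lambda$ on the distributions on $\mathcal Z$ **linear** if the posterior mean of $Pt$ is $\mathbb P_nt$ for all $t\in\mathcal S$ and $n\ge0$.

**Proposition 2.1.** *Let $\mathcal Z$ be compact, and let $\Lambda$ be linear with $\Lambda(\mathcal P)>0$. Then*
$$\Pi(dP)\propto\Delta(P)\,\Lambda(dP)$$
*is a least-squares prior, and $E\|\Omega\|<\infty$.*

The Dirichlet process $DP(\alpha)$ is linear. We call the resulting $\Pi$ the **determinant-weighted Dirichlet process**. Its posterior has the same form, with $A_n$ in place of $\alpha$. It has full weak support when $\alpha$ has support $\mathcal Z$.

If $\alpha$ is a sample of size $N$, we get a weighted Bayesian bootstrap. By the Cauchy–Binet formula it can be sampled exactly:

1. Choose a set $I$ of $p$ observations with probability $\det(X_I)^2/\det(X^TX)$.
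2. Draw Dirichlet weights, with parameter 2 on $I$ and 1 elsewhere.
3. Compute weighted least squares.

## 3. Posterior variances under least-squares priors

The definition of a least-squares prior constrains only the posterior mean. Nevertheless, it determines the form of the variance.

**Theorem 3.1.** *Let $\Pi$ be any least-squares prior satisfying*
$$E\|\Omega\|<\infty,\qquad E\,P\{|s|(|x|^2+y^2+h)\}<\infty.\tag{2}$$
*Then for every $n\geq0$, almost surely,*
$$\Sigma_n=G_n^{-1}E_n(\Omega).\tag{3}$$
*More generally, for every smooth $g:\mathbb R^p\to\mathbb R$ with bounded gradient,*
$$E_n\{(\beta-\hat\beta_n)g(\beta)\}=G_n^{-1}E_n\{\Omega\nabla g(\beta)\}.\tag{4}$$

The first condition in (2) is needed to state (3). The second is automatic for bounded $\mathcal Z$.

Equation (3) is (1) with population matrices in place of sample averages, and with the expectation taken under the analyst's own posterior. The plain inference loss, whose Bayes rule is the posterior mean and variance, therefore yields the Li–Rice shape exactly, with no lack-of-fit term. The product in (3) is necessarily symmetric, although $\Omega$ need not be. In the Normal linear model $\Omega=\sigma^2I$, and we recover the textbook formula $E_n(\sigma^2)(X^TX)^{-1}$.

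We next ask which explicit estimators can equal (3). From here on, $\mathcal Z$ is compact with nonempty interior. The usual estimators differ from each other at order $n^{-2}$, and we classify them by that term.

A **correction** is a matrix $B(P)$ with three properties:

- its entries are polynomials in $1/\Delta$ and finitely many moments of $P$;
- it is unchanged when $y$ is replaced by $y+x^Tb$;
- it is multiplied by $c^2$ when $y$ is replaced by $cy$.

We say that $\Sigma_n$ **has correction** $B$ if
$$\Sigma_n=G_n^{-1}\{M_n+B(\mathbb P_n)+o(1)\}G_n^{-1},\tag{5}$$
where, for each $\delta>0$, the remainder is uniform (apart from null sets) over data with $\Delta(\mathbb P_n)\ge\delta$.

Using stars for an independent copy of $z$, define
$$R=\tfrac12\,PP^*\{h(x,x^*)^2(s-s^*)(s-s^*)^T\},\qquad B_*=P\{xx^T(x^TVx)\}-2R.$$

**Proposition 3.2.** *Under the determinant-weighted Dirichlet process, for every $n\ge 0$,*
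$$G_n\Sigma_nG_n=M_n+A_n\{xx^T(x^T\Sigma_nx)\}-2E_n(R).\tag{6}$$
*Moreover, $\Sigma_n$ has correction $B_*$.*

Priors ordinarily affect posterior variances at order $n^{-2}$, so one might expect other priors to produce other corrections. This is possible only for priors that are certain of an algebraic relation among the population moments.

**Theorem 3.3.** *For every correction $B\ne B_*$ there is a nonzero polynomial $Q_B$ in finitely many moments with the following property. Any least-squares prior whose posterior variance has correction $B$ satisfies*
$$\Pi\{Q_B(P)=0\}=1.$$
*This set is weakly closed and nowhere dense. In particular, $B_*$ is the only correction possible under a least-squares prior with full support.*

No density or smoothness is assumed of the prior. For a sample with residuals $\hat e_i$, scores $\hat s_i=x_i\hat e_i$ and hat matrix $(h_{ij})$, the middle of the sandwich singled out by the theorem is
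$$M_n+B_*(\mathbb P_n)=\sum_i\hat s_i\hat s_i^T+\sum_{i,j}h_{ij}^2\left\{\hat e_j^2x_ix_i^T-(\hat s_i-\hat s_j)(\hat s_i-\hat s_j)^T\right\}.\tag{7}$$

## 4. Examples

In this section $\alpha$ is an initial sample and $N=a_n$ is the total sample size. Derivations are in Section B of the Supplementary Material.

### 4.1 Estimating a mean

When $p=1$ we have $\Delta=1$ and $\Omega=R=\mathrm{Var}_P(y)$. Equations (3) and (6) give $N^2\Sigma_n=M_n+N\Sigma_n-2N\Sigma_n$. Hence $\Sigma_n=M_n/\{N(N+1)\}$, the familiar Bayesian bootstrap variance.

More generally, $M_n/\{N(N+c)\}$ has correction $-cJ$. By Theorem 3.3, a prior of full support can pair this variance with the sample mean only if $c=1$. The unbiased choice $c=-1$ is excluded.

### 4.2 Fitting a line to three points

Take $u=(-1,0,1)$ and $y=(0,1,0)$, so that least squares gives intercept $1/3$ and slope $0$. The ordinary Bayesian bootstrap has posterior mean intercept $(1+8\log2)/15\approx0.436$. The determinant-weighted version has posterior mean $(1/3,0)$ and variance
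$$\mathrm{diag}\left(\frac{192\log2-76}{945},\ \frac{64\log2-37}{105}\right)\approx\mathrm{diag}(0.060,\ 0.070).$$
For comparison, HC0 is approximately $\mathrm{diag}(0.074,\,0.056)$.

### 4.3 Standard robust variance estimates

Table 1 lists estimators of the form $G_n^{-1}(\sum_i\omega_ix_ix_i^T)G_n^{-1}$. HC1–HC3 are the usual small-sample adjustments (see MacKinnon and White, 1985). The Li–Rice row uses a flat prior on $(\beta,\log\sigma)$, and $\hat\sigma^2=\sum_i\hat e_i^2/(N-p)$.

*Table 1. Corrections of standard estimators.*

| Estimator | $\omega_i$ | Correction $B$ |
|---|---|---|
| HC0 | $\hat e_i^2$ | $0$ |
| HC1 | $N\hat e_i^2/(N-p)$ | $pJ$ |
| HC2 | $\hat e_i^2/(1-h_{ii})$ | $P(hss^T)$ |
| HC3 | $\hat e_i^2/(1-h_{ii})^2$ | $2P(hss^T)$ |
| Li–Rice | $\frac{N-p}{N-p-2}(\hat e_i^2+\hat\sigma^2h_{ii})$ | $2J+(Pe^2)P(hxx^T)$ |

**Corollary 4.1.** *Under a least-squares prior with full support, the posterior variance equals none of the estimators in Table 1, even up to an error that is $o(n^{-2})$ in the uniform sense of (5).*

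The disagreement has a definite direction. When the regression function is linear, $B_*$ is the leading bias of $M_n$ given the covariates (compare Chesher and Jewitt, 1987). Frequentist adjustments try to subtract this bias, whereas the coherent adjustment adds it. If the errors are also homoscedastic, $B_*$ is exactly minus the HC2 correction.

## 5. Discussion

The product form found by Li and Rice is a consequence of coherence. Subject to (2), any Bayesian who treats the data as exchangeable and always reports least squares has a posterior variance of that form. Their estimator itself, like HC0–HC3, cannot be such a variance under a prior of full support.

We do not recommend (7) for frequentist coverage, since it moves in the wrong direction for that purpose. An analyst who wants least squares with HC2 or HC3, for bounded data, cannot obtain them as posterior moments by choosing a better prior of full support. Some departure, such as a data-dependent loss, is required.

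Our results have three limits. Theorem 3.3 assumes bounded data and a locally uniform expansion. It does not classify the priors concentrated on $\{Q_B=0\}$. Finally, the determinant construction uses the linearity of the score in $\beta$, and we do not know an analog for logistic or Poisson regression.

---

# Supplementary Material

## A. Proofs of the main results

Throughout, $\chi:\mathbb R\to[0,1]$ is smooth, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Operators act entrywise on vectors and matrices.

### A.1 Integration by parts

A *cylinder function* is $f(P)=\varphi(Pt)$, where $t$ is a finite vector of bounded measurable functions and $\varphi$ is smooth. For a function $\xi$ of $z$, possibly depending on $P$, define
$$\partial_\xi(Pt)=\mathrm{Cov}_P(t,\xi),$$
and extend $\partial_\xi$ by the chain rule. For bounded $\xi$, this is the derivative along the exponential tilt of $P$ by $\xi$. In particular,
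$$\partial_\xi\beta=G^{-1}P(s\xi),\qquad \partial_sg(\beta)=\Omega\nabla g(\beta),\qquad \partial_\xi\log\Delta=\mathrm{Cov}_P(h,\xi).\tag{S1}$$
Put $T_\xi f=\partial_\xi f+f\cdot\alpha(\xi-P\xi)$.

**Lemma S1.** *Take any prior, and a measurable $\xi(P,z)$ with $P\xi=0$ and $E(P|\xi|+\alpha|\xi|)<\infty$. For every cylinder function $f$,*
$$\lim_{n\to\infty}E\{f(\mathbb P_n)A_n\xi\}=E(T_\xi f).$$
*Moreover, $E_n(A_n\xi)=0$ for all $n\ge0$ if and only if $E(T_\xi f)=0$ for all cylinder functions $f$.*

*Proof.* Since $\mathbb P_nt\to Pt$ almost surely, $E\{f(\mathbb P_n)\alpha\xi\}\to E\{f(P)\alpha\xi\}$. By exchangeability, the remaining part is $nE\{f(\mathbb P_n)\xi(P,Z_1)\}$.

The vector $m_n=\mathbb P_nt-t(Z_1)/a_n$ is independent of $Z_1$ given $P$, and $P\xi=0$. So the remaining part equals
$$E\big[n\{\varphi(m_n+t(Z_1)/a_n)-\varphi(m_n)\}\,\xi(P,Z_1)\big].$$
The factor multiplying $\xi$ is uniformly bounded and tends to $\nabla\varphi(Pt)^Tt(Z_1)$. Dominated convergence gives the limit $E(\partial_\xi f)$. This proves the first claim and "only if".

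For "if", take $f=\prod_{i\le n}Pt_i$. Conditioning on $P$ gives $E(T_\xi f)=E\{A_n\xi\prod_{i\le n}t_i(Z_i)\}$. Such products determine $E_n(A_n\xi)$. ∎

We have $A_ns=G_n(\hat\beta_n-\beta)$ and $A_n(t-Pt)=a_n(\mathbb P_nt-Pt)$. Subject to integrability, the lemma therefore gives
$$\Pi\text{ is a least-squares prior}\iff E(T_sf)=0\text{ for all cylinder }f,\tag{S2}$$
$$\Lambda\text{ is linear}\iff \textstyle\int T_tf\,d\Lambda=0\text{ for all cylinder }f\text{ and }t\in\mathcal S.\tag{S3}$$

A *rational functional* is a rational function $c$ of finitely many moments. Its centered influence function $c'(z)$ satisfies $\partial_tc=P(c't)$. A *field* is a finite sum $\xi=\sum_lc_l(P)t_l(z)$, with rational functionals $c_l$ and polynomials $t_l$. For a field, define
$$\operatorname{div}\xi=\sum_lP(c_l't_l),\qquad D_\xi f=\sum_lT_{t_l}(c_lf)=T_\xi f+f\operatorname{div}\xi.$$
We will need the matrix field
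$$\Xi=ss^T-xx^T\Omega^T,$$
which satisfies $P\Xi=0$.

**Lemma S2.** *On $\mathcal P$,*
$$D_s(\Delta f)=\Delta\,T_sf,\qquad D_\Xi(\Delta f)=\Delta\,(T_\Xi f-2Rf).$$

*Proof.* By (S1), it suffices to show that $\operatorname{div}s=-P(hs)$ and $\operatorname{div}\Xi=-P(h\Xi)-2R$. Since $\beta'=G^{-1}s$,
$$\operatorname{div}s=-P(xx^TG^{-1}s)=-P(hs),\qquad \operatorname{div}(ss^T)=-2P(hss^T).$$
Next, $G'=xx^T-G$ and $J'=ss^T-J-2K$, where $K(z)=e\,P^*\{h(x,x^*)e^*x^*x^{*T}\}$. Hence $(\Omega^T)'=G^{-1}(\Xi-2K)$. Each column of $\Xi$ is a multiple of $x$, so $xx^TG^{-1}\Xi=h\Xi$. It follows that
$$\operatorname{div}(xx^T\Omega^T)=P(h\Xi)-2PP^*\{h(x,x^*)^2ss^{*T}\}.$$
Finally, $P^*\{h(x,x^*)^2\}=h$, which gives $R=P(hss^T)-PP^*\{h(x,x^*)^2ss^{*T}\}$. Subtracting the last divergence from $\operatorname{div}(ss^T)$ completes the proof. ∎

### A.2 Proof of Proposition 2.1

On compact $\mathcal Z$, the quantity $\Delta\|G^{-1}\|=\|\operatorname{adj}G\|$ is bounded. Also $|\beta|^2\le\|G^{-1}\|Py^2$ and $\|J\|\le C\,Pe^2\le C\,Py^2$. So $\Delta|\beta|^2$ and $\Delta\|\Omega\|$ are bounded, which gives the required integrability under $\Pi$.

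Write $s_j=\sum_lc_lt_l$ with $t_l\in\mathcal S$, where each $c_l$ is $1$ or an entry of $-\beta$. By Cramer's rule, $\Delta c_l$ is a polynomial in moments. Thus $\Delta c_lf$ is a cylinder function whenever $f$ is.

These polynomials vanish when $G$ is singular, because $P(xy)$ lies in the range of $G$. So do their derivatives $\partial_t$, because tilting preserves singularity. Hence (S3) and Lemma S2 give
$$0=\sum_l\int T_{t_l}(\Delta c_lf)\,d\Lambda=\int_{\mathcal P}\Delta\,T_{s_j}f\,d\Lambda.$$
Now apply (S2). ∎

### A.3 Proof of Theorem 3.1

Almost every posterior after $n$ observations is a least-squares prior with initial data $A_n$, and satisfies (2). We may therefore take $n=0$.

By (S2), $E(T_sf)=0$ for cylinder functions. This extends to $f=\varphi(Pt)$ with $\varphi\in C_c^\infty$ and $t$ listing the distinct entries of $xx^T$ and $xy$. To see this, replace $t$ by $t\,1\{|z|\le k\}$ and let $k\to\infty$, using (2) for domination.

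For $g\in C_c^\infty$, the function
$$f_k=g(\beta)\,\chi(k^{-1}\log\Delta)\,\chi(k^{-1}\operatorname{tr}G)$$
is of this form. Differentiating the two cutoffs produces terms bounded by $Ck^{-1}P\{|s|(h+|x|^2)\}$, whose expectation tends to zero. Since $\alpha s=G_0(\hat\beta_0-\beta)$, dominated convergence and (S1) give
$$E\{G_0(\hat\beta_0-\beta)g(\beta)+\Omega\nabla g(\beta)\}=0.$$
This is (4) for compactly supported $g$.

If $g$ only has bounded gradient, apply this identity to $g(\beta)\chi(|\beta|/k)$. These functions have uniformly bounded gradients and are bounded by $C(1+|\beta|)$. We can let $k\to\infty$ because $E|\beta|^2$ and $E\|\Omega\|$ are finite. Taking $g=\beta_j$ gives column $j$ of (3). ∎

### A.4 Proof of Proposition 3.2

Define
$$W_n=M_n+A_n\{xx^T(x^T\Sigma_nx)\}-G_n\Sigma_nG_n.$$
We must show that $W_n=2E_nR$. By conjugacy it suffices to take $n=0$. Theorem 3.1 gives $E\Omega^T=\Sigma_0G_0$, and hence $E(\alpha\Xi)=W_0$.

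For $\Lambda=DP(\alpha)$, the identity in (S3) holds for every bounded $t$. With $f_k=\chi(k^{-1}\log\Delta)$, we therefore have $\int D_\Xi(\Delta f_k)\,d\Lambda=0$. By Lemma S2,
$$E\{f_k(\alpha\Xi-2R)+k^{-1}\chi'(k^{-1}\log\Delta)P(h\Xi)\}=0.$$
Each of $\alpha\Xi$, $R$ and $P(h\Xi)$ is bounded in norm by the integrable quantity $C(1+|\beta|^2+\|\Omega\|)$. Letting $k\to\infty$ proves (6).

Now restrict to data with $\Delta(\mathbb P_n)\ge\delta$. All the following bounds are uniform there. Since $R\succeq0$, equation (6) gives $\|\Sigma_n\|\le C(1+\|\Sigma_n\|)/a_n$, so $\Sigma_n=O(1/n)$. Also $0\preceq R\preceq 2P(hss^T)$, so
$$\|R\|\le C(1+|\beta-\hat\beta_n|^2).\tag{S4}$$
Thus $E_nR=O(1)$, and (6) gives $a_n\Sigma_n=V(\mathbb P_n)+O(1/n)$.

Under $DP(A_n)$, each moment $Pt$ has mean $\mathbb P_nt$ and variance $O(1/n)$. So the normalizing constant of the weight $\Delta$ is eventually at least $\delta/2$, and the moments also concentrate under the weighted posterior. Continuity of $R$, together with (S4) and $E_n|\beta-\hat\beta_n|^2\to0$, gives $E_nR=R(\mathbb P_n)+o(1)$. Substituting in (6) yields (5) with $B=B_*$. ∎

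### A.5 Proof of Theorem 3.3

The mean and the variance each impose a differential equation on the prior. We show that the two equations are incompatible off an algebraic set, unless $\rho=B_*-B$ is zero.

Since $\mathcal Z$ has interior, the moments of degrees $1,\dots,d$ range over a set with interior, for every $d$. We may therefore treat moments as independent variables.

For a nonzero polynomial $Q$ in moments, a *$Q$-test function* is a cylinder function with polynomial $t$ that vanishes on $\{|Q|\le\epsilon\}$ for some $\epsilon>0$. This class is preserved by $T_t$ for polynomial $t$, and by multiplication by rational functionals whose denominators divide a power of $Q$.

Let $\Pi$ be a least-squares prior with correction $B$, and put $\Lambda(dP)=\Pi(dP)/\Delta(P)$. For a field $\xi$ and a rational functional $r$, write $\xi\sim r$ if
$$\int D_\xi f\,d\Lambda=\int rf\,d\Lambda\quad\text{for all $Q$-test functions }f,$$
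for some nonzero $Q$ divisible by $\Delta$ and by the denominators present. The relation persists if $Q$ is replaced by a nonzero multiple. Every $Q$ used below depends only on $p$ and $B$.

**Step 1: $s\sim0$ and $\Xi\sim\rho$.**

The first relation follows from (S2) and Lemma S2. For the second, note that
$$-W_n=E_n\{(A_ns)(A_ns)^T-A_n(ss^T)\}.$$
Entry $(j,k)$ of the matrix in braces is
$$\alpha s_j\,\alpha s_k-\alpha(s_js_k)+\alpha s_j\sum_is_k(Z_i)+\alpha s_k\sum_is_j(Z_i)+\sum_{i\ne i'}s_j(Z_i)s_k(Z_{i'}).$$
Multiply by $f(\mathbb P_n)$, where $f=\varphi(Pt)$ is a $\Delta$-test function, and take expectations. The single sums are handled as in Lemma S1.

The double sum gives $n(n-1)E\{f(\mathbb P_n)s_j(Z_1)s_k(Z_2)\}$. Because $Ps=0$, we may replace $f(\mathbb P_n)$ by the mixed second difference of $\varphi$ with increments $t(Z_1)/a_n$ and $t(Z_2)/a_n$. After multiplication by $n(n-1)$, this difference is bounded and tends to $t(Z_1)^T\nabla^2\varphi\,t(Z_2)$. Dominated convergence applies since $E|\beta|^2<\infty$. Thus $-E\{f(\mathbb P_n)W_{n,jk}\}\to E(U_{jk})$, where
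$$U_{jk}=f\{\alpha s_j\,\alpha s_k-\alpha(s_js_k)\}+\alpha s_j\,\partial_{s_k}f+\alpha s_k\,\partial_{s_j}f+P(ts_j)^T\nabla^2\varphi\,P(ts_k).$$

By (S1), $\partial_{s_k}P(ts_j)=P(t\,\Xi_{jk})$ and $\partial_{s_k}(\alpha s_j)=\alpha(\Xi_{jk}-s_js_k)$. The product rule then gives
$$T_{s_k}T_{s_j}f=U_{jk}+T_{\Xi_{jk}}f.$$
The left side has expectation zero by (S2). Therefore $E\{f(\mathbb P_n)W_n\}\to E(T_\Xi f)$.

On the other hand, (5) gives $W_n=(\rho+2R)(\mathbb P_n)+o(1)$, uniformly where $f(\mathbb P_n)\ne0$. So $E(T_\Xi f-2Rf)=E(\rho f)$. By Lemma S2, this is $\Xi\sim\rho$.

**Step 2: two rules for combining relations.**

For fields $\zeta$ and $\xi=\sum c_lt_l$, put $\partial_\zeta\xi=\sum(\partial_\zeta c_l)t_l$ and $[\zeta,\xi]=\partial_\zeta\xi-\partial_\xi\zeta$. The rules are as follows.

(i) Relations may be added, and multiplied by rational functionals.

(ii) If $\zeta\sim0$ and $\xi\sim r$, then $[\zeta,\xi]\sim\partial_\zeta r$.

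Rule (i) holds because $D_{c\xi}f=D_\xi(cf)$.

For (ii), fix $P$ and let $t$ list the monomials in both fields. Consider $P_\eta\propto \exp(\eta^Tt)P$, and put
$$\ell(\eta)=\exp(\eta^T\alpha t)\,\{P\exp(\eta^Tt)\}^{-a_0}.$$
On this family, $D_\xi f=\ell^{-1}\sum_l\partial(\ell c_lf)/\partial\eta_l$. Equality of mixed partial derivatives gives $D_{[\zeta,\xi]}=D_\zeta D_\xi-D_\xi D_\zeta$. Since also $D_\zeta(rf)=rD_\zeta f+f\partial_\zeta r$, we obtain
$$\int D_{[\zeta,\xi]}f\,d\Lambda=-\int rD_\zeta f\,d\Lambda=\int f\,\partial_\zeta r\,d\Lambda.$$

**Step 3: every field $\xi$ with values in $\mathcal S$ satisfies $\xi\sim0$.**

In view of (S3), this is a local converse to Proposition 2.1. Trivially $x_1^2=1\sim0$. By (S1),
$$[s_j,s_k]=x_j(\Omega x)_k-x_k(\Omega x)_j.$$
Hence $q_H=x^TH\Omega x\sim0$ for every antisymmetric matrix $H$. Since $e=s_1$, we also have
$$[e,q_H]=x^TH(\partial_e\Omega)x+x^T\partial_{q_H}\beta\sim0.$$
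As $x_1=1$, all these fields are quadratic forms in $x$.

We claim that at some distribution they span all quadratic forms. If so, a maximal minor of their coefficient matrix is a nonzero rational functional. Cramer's rule and (i) then give $x_jx_k\sim0$, and so $x_jy=s_j+x_jx^T\beta\sim0$, which completes the step. We need only show that a rational function is nonzero, so the distribution need not be supported in $\mathcal Z$.

Choose a finitely supported covariate distribution with $G=I$ on which the $x_jx_k$, $j\le k$, are linearly independent. Given $x$, let $y$ have mean 0, variance $1+\epsilon v(x)>0$ and third moment $\kappa(x)$. At this distribution,
$$\partial_{q_H}\beta=0,\qquad \Omega=I+\epsilon P(vxx^T),\qquad \partial_e\Omega=P(\kappa xx^T).$$
By linear independence, $P(vxx^T)$ and $P(\kappa xx^T)$ can be any symmetric matrices. Make $\Omega$ diagonal with distinct entries, and make every entry of $\partial_e\Omega$ equal to 1.

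Suppose a symmetric matrix $S$ is orthogonal, in the trace inner product, to all our quadratic forms. Then $\operatorname{tr}(SH\Omega)=0$ for every antisymmetric $H$. So $S$ commutes with $\Omega$ and is diagonal. Likewise $S$ commutes with $\partial_e\Omega$, so it is a multiple of $I$. Orthogonality to $x_1^2$ gives $S=0$, proving the claim.

**Step 4: third derivatives of $\rho$ vanish on the prior.**

Put $\zeta=GJ^{-1}s$ and $\partial_j=\partial_{\zeta_j}$. Each $\zeta_j$ has values in $\mathcal S$, and $\partial_j\beta_k=\delta_{jk}$ by (S1). Steps 1 and 3 give
$$xx^T(y-x^T\beta)^2\sim\rho.$$
Suppose a field $F(\beta,z)$ depends on $P$ only through $\beta$, and that $F\sim r$. Then $[\zeta_j,F]=\partial F/\partial\beta_j-\partial_F\zeta_j$, and the last term has values in $\mathcal S$. Rule (ii) and Step 3 give $\partial F/\partial\beta_j\sim\partial_jr$.

The displayed field is quadratic in $\beta$, so three applications yield
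$$0\sim\partial_j\partial_k\partial_l\rho.$$
Let $r$ be any entry of one of these third derivatives, and let $Q$ be the associated polynomial. Testing with $f=r\{1-\chi(Q/\epsilon)\}$ and letting $\epsilon\downarrow0$ shows that $r=0$ almost surely on $\{Q\ne0\}$. If some such $r$ is a nonzero rational functional, we take $Q_B$ to be $Q$ times its numerator.

**Step 5: if all these third derivatives vanish identically, then $\rho=0$.**

We first show that a rational functional $c$ with $\partial_jc=0$ for all $j$ is constant. Since $s=JG^{-1}\zeta$, we have $\partial_{s_p}c=0$. Suppose $c$ is not constant, and let $d\ge1$ be the highest degree of a moment on which it depends.

Then $c'$ is a polynomial of degree $d$ in $(u,y)$, with coefficients depending on moments of degree at most $d$. Similarly, $s_p$ has degree $d_0=\min(p,2)$, with coefficients depending on moments of degree at most $d_0$. Hence $\partial_{s_p}c=P(c's_p)$ is a nonconstant affine function of the moments of degree $d+d_0$. This is a contradiction.

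Call a functional *invariant* if it is unchanged by $y\mapsto y+x^Tb$. Suppose $c$ is invariant and each $\partial_jc$ is a constant $\gamma_j$. By the preceding argument, $c-\gamma^T\beta$ is constant. Invariance forces $\gamma=0$, so $c$ is constant.

The shift preserves $G$, $J$ and the residuals, so each $\partial_j$ preserves invariance. Apply the last conclusion in turn to $\partial_k\partial_l\rho$, to $\partial_l\rho$ and to $\rho$. It shows that $\rho$ is constant. Since $\rho$ scales quadratically with $y$, it is zero.

Thus $B\ne B_*$ always produces a polynomial $Q_B$ in Step 4. Its zero set is weakly closed. Suppose it contained a neighborhood of some $P$. For any $\tilde P$, the polynomial $\lambda\mapsto Q_B\{(1-\lambda)P+\lambda\tilde P\}$ would vanish for small $\lambda\ge0$, and hence at $\lambda=1$. This would make $Q_B$ identically zero. So the zero set is nowhere dense. ∎

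## B. Derivations for Section 4

### B.1 Results in Section 4.2

Write the three weights as $a(1+v)/2$, $1-a$ and $a(1-v)/2$, with $0<a<1$ and $|v|<1$. Then
$$\Delta=a(1-av^2),\qquad \beta=\frac{1-a}{1-av^2}\,(1,v)^T.$$
The density of $(a,v)$ is $a$ under the ordinary Bayesian bootstrap, and $2a^2(1-av^2)$ after weighting.

Expand $(1-av^2)^{-1}$ as a geometric series. The unweighted mean intercept is
$$\sum_{k\ge0}\frac{2}{(2k+1)(k+2)(k+3)}=\frac{1+8\log2}{15}.$$
After weighting, $E(\beta_1\beta_2)=0$ by symmetry, and
$$E\beta_1^2=\sum_{k\ge0}\frac8{(2k+1)(k+3)(k+4)(k+5)}=\frac{192\log2+29}{945},$$
$$E\beta_2^2=\sum_{k\ge0}\frac8{(2k+3)(k+3)(k+4)(k+5)}=\frac{64\log2-37}{105}.$$
The sums follow by partial fractions. Subtracting $1/9$ from $E\beta_1^2$ gives the stated variance.

### B.2 Results in Section 4.3

Under the Normal working model with a flat prior on $(\beta,\log\sigma)$, the posterior variance of $\beta$ is $\frac{N-p}{N-p-2}\hat\sigma^2G_n^{-1}$. The posterior mean of $(y_i-x_i^T\beta)^2/\sigma^2$ is $\hat e_i^2/\hat\sigma^2+h_{ii}$. Substituting these into the rule of Li and Rice (2022, Section 4.2) gives the last row of weights.

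On $\{\Delta(\mathbb P_n)\ge\delta\}$, the residuals are uniformly bounded and $h_{ii}=O(1/N)$. Expanding each weight to first order in $1/N$ gives the listed corrections, with uniform remainders.

If the conditional mean of $e$ given $x$ is zero, then $R=P(hss^T)$. Writing $v(x)$ for the conditional variance, we get
$$B_*=P[xx^T\{x^TVx-2h\,v(x)\}].$$
Given the covariates, $\hat e_i^2$ has sampling expectation $v(x_i)-2h_{ii}v(x_i)+\sum_jh_{ij}^2v(x_j)$. This identifies $B_*$ with the leading bias of $M_n$.

When $v\equiv1$, the matrix $B_*=-P(hxx^T)$ is negative definite, while every correction in Table 1 is positive semidefinite. So none of them equals $B_*$, and Corollary 4.1 follows from Theorem 3.3. ∎
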